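\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\W{\mathcal{W}}
\def\DC{{^CD_\gamma^{\alpha(\cdot,\cdot),\beta(\cdot,\cdot)}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Singular Set of a Combined Caputo Derivative with Vanishing
Log-H\"older Orders and the Exact Relaxation of Convex Free-Time Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study free-time variational problems that depend on a combined Caputo
derivative of variable order. The two orders are Lipschitz in the memory
variable, their diagonal values have modulus of continuity $o(1/\log(1/r))$,
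and they may cross arbitrarily. For each such pair we determine, up to a null
set, the times at which the derivative is tied to the curve. Let $\Sigma$ be
the set where an explicit square function of the leading order diverges.
Along uniformly convergent curves with uniformly bounded fractional
derivatives, the derivatives converge weakly to the expected limit outside
$\Sigma$, and can have any bounded limit on $\Sigma$. For this convergence and
Lagrangians convex in the derivative, we obtain the relaxed functional and a
necessary and sufficient condition for lower semicontinuity. We also prove
a new optimality condition, and show that $\Sigma$ gives the Lebesgue
decomposition of every nonnegative solution of the dual equation.
The set $\Sigma$ can be any relatively closed subset of the open interval.

\medskip\noindent\textbf{Keywords:} fractional calculus of variations;
variable fractional order; relaxation; square functions; singular measures.

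\smallskip\noindent\textbf{AMS Subject Classification:} 26A33; 42B25; 49J45; 49K05.
\end{abstract}


\section{Introduction}

Derivatives of variable order describe memory whose strength changes with time
\cite{Samko}, and there is by now a calculus of variations for them \cite{book}.
Tavares, Almeida and Torres \cite{TAT} extended the combined Caputo derivative
of \cite{MT} to continuous orders $\alpha(\cdot,\cdot)$ and $\beta(\cdot,\cdot)$,
and derived Euler--Lagrange equations and transversality conditions for
\begin{equation}
\label{funct}
\J(x,T)=\int_a^T L\left(t,x(t),\DC x(t)\right)dt+\phi(T,x(T)),\qquad x(a)=x_a,
\end{equation}
where the terminal time $T$ is free. Behind such conditions lies a more basic
question: does the fractional derivative pass to the limit along a convergent
sequence of curves? For constant orders one integrates by parts against smooth
functions, and the direct method can be applied \cite{BOT}. For a variable
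order, the dual derivative of a smooth function need not be a measure,
and this argument is not available.

In this paper we answer the question for every pair of orders that are Lipschitz
in the memory variable and whose diagonal values have modulus of continuity
$o(1/\log(1/r))$. Let $s(t)$ be the largest diagonal order present in the
derivative. The answer is governed by the set
\begin{equation}
\label{Sigma}
\Sigma=\left\{t\in(a,b)\,:\,\int_{|z|<1/2}|s(t+z)-s(t)|^2\,
\log\frac{1}{|z|}\,\frac{dz}{|z|}=\infty\right\}.
\end{equation}
Consider uniform convergence of curves with uniformly bounded fractional
derivatives. Outside $\Sigma$ the derivative passes to the weak limit, whereas on
$\Sigma$ its limit can be prescribed at will. Consequently, if $L$ is convex in
its last argument, the relaxation of \eqref{funct} is
$$
\int_{[a,T]\setminus\Sigma}L\left(t,x(t),\DC x(t)\right)dt
+\int_{[a,T]\cap\Sigma}\,\inf_{v\in\R}L(t,x(t),v)\,dt+\phi(T,x(T)).
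$$
Thus Tonelli's semicontinuity theorem holds, for this convergence, if and only if
$\Sigma$ is a null set. We shall see that $\Sigma$ can be all of $(a,b)$.
In particular, log-H\"older continuity, the usual hypothesis for spaces of variable
smoothness \cite{DHR}, is not enough here. We do not address the existence of
minimizers, or semicontinuity along sequences with unbounded derivatives.

The core of the paper concerns measures that solve the dual equation. We prove
that their densities vanish almost everywhere on $\Sigma$, and that the nonnegative
ones are absolutely continuous outside $\Sigma$. The closest earlier work is on
stable-like processes, whose occupation measures solve this equation. Bass \cite{Bass}
proved uniqueness in law for a Dini continuous index. Transition densities are known
for a H\"older continuous index \cite{CCW,KKS}, and counterexamples to Krylov's
estimate for a varying index are given in \cite{ABP}. Square Dini conditions and
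singular examples have a long history for local equations \cite{Carleson,FJK,FK}.
Such conditions also govern $L^p$ estimates for pseudodifferential and nonlocal
operators \cite{CM,DJK}. These conditions concern a modulus of continuity.
Our criterion is necessary and sufficient for each individual order in our class,
and it is local in time. No modulus of continuity can replace it (Section~\ref{sec:ex}).
Its model is the square function criterion of Stein and Zygmund for differentiability
\cite{SZ}. From De Philippis and Rindler \cite{DPR} we borrow the idea of using
positivity to turn a weak-$L^1$ estimate into a strong one after a blow-up.
Describing a relaxation through the solutions of a dual equation is in the spirit
of \cite{BBS}.

Section~\ref{sec:FC} contains the definitions and the hypotheses, and
Section~\ref{sec:aux} the Fourier estimates. The dual equation is treated in
Section~\ref{sec:dual} (Theorems~\ref{thm:ac} and \ref{thm:sing}). In
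Section~\ref{sec:main} we deduce the results on the variational problem
(Theorems~\ref{thm:limit}, \ref{thm:relax} and \ref{thm:opt}). Particular cases
are discussed in Section~\ref{sec:part}, and two examples are given in
Section~\ref{sec:ex}.


\section{Fractional calculus of variable order}
\label{sec:FC}

Let $\alpha,\beta:[a,b]^2\to(0,1)$ be continuous, and let
$\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$, $\gamma\neq(0,0)$.

\begin{definition}[\cite{TAT}]
The combined Caputo derivative of $x\in C^1([a,b])$ is
$$
\DC x(t)=\gamma_1\int_a^t\frac{(t-\tau)^{-\alpha(t,\tau)}}{\Gamma(1-\alpha(t,\tau))}x'(\tau)\,d\tau
-\gamma_2\int_t^b\frac{(\tau-t)^{-\beta(\tau,t)}}{\Gamma(1-\beta(\tau,t))}x'(\tau)\,d\tau .
$$
\end{definition}

We abbreviate it to $Dx$. It is a continuous function on $[a,b]$.
Put $s_1(t)=\alpha(t,t)$ and $s_2(t)=\beta(t,t)$. Orders and curves are extended
to $\R$ by their values at $a$ and $b$. The following hypotheses hold throughout the paper:
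\begin{itemize}
\item[(H1)] $|\alpha(t,\tau)-\alpha(t,\tau')|+|\beta(\tau,t)-\beta(\tau',t)|\leq C|\tau-\tau'|$
for all $t,\tau,\tau'\in[a,b]$;
\item[(H2)] $\omega(r)\log(1/r)\to0$ as $r\to0$, where
$\omega(r)=\max_j\sup_{|t-y|\leq r}|s_j(t)-s_j(y)|$.
\end{itemize}
Hypothesis (H1) is automatic when the orders depend only on the current time,
as in the examples of \cite{TAT}. We call (H2) the vanishing log-H\"older condition.

\begin{definition}
The \emph{leading order} and the set of \emph{active indices} are
$$
s(t)=\max\{s_j(t):\gamma_j>0\},\qquad \I(t)=\{j:\gamma_j>0,\ s_j(t)=s(t)\}.
$$
The \emph{singular set} $\Sigma$ is given by \eqref{Sigma}.
\end{definition}

We write $|X|$ for Lebesgue measure, $\|\mu\|$ for total variation, and
$I_r(t)=[t-r,t+r]$. For a bounded Lipschitz function $h$ on $\R$, let
$$
Ah(t)=\sum_{j=1}^2\frac{\gamma_js_j(t)}{\Gamma(1-s_j(t))}
\int_0^\infty\frac{h(t)-h(t+(-1)^jz)}{z^{1+s_j(t)}}\,dz,
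$$
and let $Bh$ be the same expression with the absolute value of the numerator.
The operator $A$ has symbol $\sum_j\gamma_je^{s_j(t)\ell_j(\xi)}$, where
$\ell_1(\xi)=\log(i\xi)$ and $\ell_2(\xi)=\log(-i\xi)$.

\begin{lemma}
\label{lem:basic}
{\rm(a)} For $x\in C^1([a,b])$ we have $|Dx-Ax|\leq C\|x\|_\infty$ on $[a,b]$.

{\rm(b)} For $\chi\in C_c^\infty(\R)$, the function $B\chi$ is bounded and
$|A(\chi h)-\chi Ah|\leq\|h\|_\infty B\chi$.

{\rm(c)} Let $\psi\in C_c^\infty(-1,1)$, $t_0\in[a,b]$, $0<r<1$ and
$\psi_r(t)=\psi((t-t_0)/r)$. Then
$B\psi_r(t)\leq Cr(r+|t-t_0|)^{-1-s(t_0)}$ on $[a,b]$, with $C$ independent of $r$.
\end{lemma}

\begin{proof}
Integration by parts shows that $Ax$ is the combined Caputo derivative with the
orders $s_1(t)$ and $s_2(t)$. Take $\theta<1$ larger than $\max\alpha$ and $\max\beta$.
By (H1), the difference between the kernels of $D$ and $A$ is $O(|t-\tau|^{1-\theta})$,
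and its derivative in $\tau$ is $O(|t-\tau|^{-\theta})$. Another integration by parts gives (a).
Part (b) follows from the definitions. For (c), put $\rho=r+|t-t_0|$. The $j$th term of
$B\psi_r(t)$ is at most $C\gamma_jr\rho^{-1-s_j(t)}$. If $\gamma_j>0$, then
$s_j(t)\leq s(t_0)+\omega(\rho)$, and $\rho^{-\omega(\rho)}$ is bounded by (H2).
\end{proof}

The next definition is the weak form of the dual equation.

\begin{definition}
A finite signed measure $m$ on $[a,b]$ is a \emph{momentum} if there is $C$ such that
$|\int Dh\,dm|\leq C\|h\|_\infty$ for all $h\in C_c^1(a,b)$.
\end{definition}

By Lemma~\ref{lem:basic}(a), this means that $\int Ah\,dm=\int h\,d\nu$ for
all such $h$, where $\nu$ is a finite measure on $(a,b)$. By part (b),
\begin{equation}
\label{loc}
\left|\int\chi\,Ah\,dm\right|\leq\|h\|_\infty\left(\int|\chi|\,d|\nu|+\int B\chi\,d|m|\right)
\end{equation}
for $\chi\in C_c^\infty(a,b)$ and all bounded Lipschitz $h$ that are $C^1$ on $(a,b)$.
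In particular $[\chi m]<\infty$, where
$$
[\mu]=\sup\left\{\left|\int Ah\,d\mu\right| : h\in C_c^1(\R),\ \|h\|_\infty\leq1\right\}.
$$


\section{Auxiliary estimates}
\label{sec:aux}

We work with the scales $r_k=\exp(-2^k)$, which satisfy $r_k=r_{k-1}^2$.
Let $\Lambda_k$ be the probability density equal to $2^{-k-1}/|z|$ for
$r_{k+1}<|z|\leq r_k$ and to zero elsewhere. Define
$$
q_k(t)=4^k\int|s(t+z)-s(t)|^2\Lambda_k(z)\,dz,\qquad \theta_k=\Lambda_{k-2}*s.
$$
The functions $q_k$ are continuous and tend to zero uniformly, and
$\Sigma=\{t\in(a,b):\sum_kq_k(t)=\infty\}$. The function $\theta_k$ has modulus of
continuity at most $\omega$, and
\begin{equation}
\label{theta}
|\theta_k'|\leq C/r_{k-1},\qquad 2^k|s-\theta_k|\leq4q_{k-2}^{1/2}.
\end{equation}
Summing a geometric series and using (H2), we also get, for every $\rho\geq0$,
\begin{equation}
\label{geom}
\sum_{k\geq n,\ \rho\leq2r_{k-1}}2^k\omega(\rho)
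\leq8\sup_{0<r\leq2r_{n-1}}\omega(r)\log\frac1r\longrightarrow0\quad\text{as }n\to\infty.
\end{equation}

Fix a smooth nonincreasing function $\zeta$, equal to $1$ on $(-\infty,1]$ and to $0$
on $[2,\infty)$. For $c\in\R$ and $M\geq1$, let $F_{c,M}$ be the even kernel with Fourier
transform $f(\xi)=\zeta((\log|\xi|-c)/M)$. It has integral one, and
\begin{equation}
\label{moll}
\|F_{c,M}^-\|_1\leq C/M,\qquad\int|z||F_{c,M}(z)|\,dz\leq Ce^{-c-M},
\end{equation}
where $F^-$ is the negative part. Indeed,
$f(\xi)=\int_0^\infty(1-|\xi|/R)_+Rf''(R)\,dR$ and $R^2f''=M^{-2}\zeta''-M^{-1}\zeta'$.
Fej\'er kernels are probability densities, so the first bound follows. The second
follows from a dyadic decomposition, since $f=1$ for $|\xi|\leq e^{c+M}$.
We put $F_k=F_{0,2^k}$ and $P_k=F_{k+1}-F_k$.

Let $\W_k$, $k\geq2$, be the set of smooth functions $w$ supported in
$1/r_k\leq|\xi|\leq1/r_{k+2}$. With $\check w$ the inverse Fourier transform, set
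$$
\|w\|_*=\max_{0\leq n\leq10}\,\sup_\xi|\xi|^n|w^{(n)}(\xi)|,\qquad
Q_w\mu(t)=\int\check w(y-t)\,d\mu(y).
$$
For instance, $\widehat{P_k}\in\W_k$ and $\|\widehat{P_k}\|_*\leq C$. Let
$\Phi_k(z)=\sum_\lambda\lambda(1+\lambda|z|)^{-10}$, where $\lambda$ runs over the powers
of two in $[1/(2r_k),2/r_{k+2}]$. A dyadic decomposition gives
\begin{equation}
\label{kernel}
|\check w|\leq C\|w\|_*\Phi_k,\qquad\int|z|\Phi_k\,dz\leq Cr_k,\qquad
\int_{|z|>r_{k-1}}\Phi_k\,dz\leq Cr_k^{9/2}.
\end{equation}
We write $\|f\|_{1,\infty}=\sup_{\lambda>0}\lambda|\{|f|>\lambda\}|$, and note that
$\|\sum_{l\geq1}f_l\|_{1,\infty}\leq\sum_l2^l\|f_l\|_{1,\infty}$.

\begin{lemma}
\label{lem:CZ}
Let $w_k\in\W_k$ with $\|w_k\|_*\leq1$, let $\mu$ be a finite measure, and let $f_k$
be bounded Borel functions. Uniformly over finite sums in $k$:

{\rm(a)} $\|(\sum_k|Q_{w_k}\mu|^2)^{1/2}\|_{1,\infty}\leq C\|\mu\|$;

{\rm(b)} $\|\sum_kQ_{w_k}(f_k\mu)\|_{1,\infty}+\|(\sum_k|Q_{w_k}(f_k\mu)|^2)^{1/2}\|_{1,\infty}
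\leq C\int(\sum_k|f_k|^2)^{1/2}d|\mu|$;

{\rm(c)} if $\mu$ is carried by an interval $J$ and $\mu(J)=0$, then
$\sum_k\int_{\dist(t,J)\geq|J|}|Q_{w_k}\mu|\,dt\leq C\|\mu\|$.
\end{lemma}

\begin{proof}
We use Mikhlin's theorem for Hilbert spaces: an operator-valued Fourier multiplier $W$
on $\R$ with $\|W^{(n)}(\xi)\|\leq|\xi|^{-n}$ for $n=0,1,2$ is of weak type $(1,1)$,
with an absolute constant (see \cite[Ch.~II, \S5 and Ch.~IV, \S3]{Stein}).
The supports of the $w_k$ have bounded overlap. Hence the theorem applies to the column,
the row and the diagonal matrix with entries $w_k$. This gives (a) and (b) when $\mu$
has a density, and the general case follows by mollification. In (c), the dyadic piece
at frequency $\lambda$ contributes at most $C\min\{\lambda|J|,(\lambda|J|)^{-1}\}\|\mu\|$,
and each $\lambda$ occurs for boundedly many $k$.
\end{proof}

We now freeze the order in the dual equation. Fix $t_0\in(a,b)$ and put $\I=\I(t_0)$.
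Choose an open interval $U\ni t_0$ with closure in $(a,b)$, and $\kappa\in(0,1/4]$, such that
$$
s_j(y)\leq s(t)-2\kappa\quad\text{whenever }t,y\in U,\ \gamma_j>0,\ j\notin\I.
$$
Let $E\subset U$ be a nonempty compact set on which $\I(t)=\I$. Put
$$
d(y)=\dist(y,E),\qquad\chi_k=\zeta(d/r_{k-1}),\qquad\delta_{k,j}=2^k(s_j-\theta_k)\quad(j\in\I).
$$
We consider only $k$ so large that $\supp\chi_k\subset U$ and $\omega(r_{k-2})\leq\kappa$.
Since $s_j=s$ on $E$,
\begin{equation}
\label{active}
|s_j-s|\leq2\omega(d)\qquad(j\in\I).
\end{equation}
For $0<\theta<1$, the symbol $\sigma_\theta=\sum_{j\in\I}\gamma_je^{\theta\ell_j}$
is homogeneous of degree $\theta$ and has positive real part. The coefficients
$\pi_j^\pm(\theta)=\gamma_je^{\theta\ell_j(\pm1)}/\sigma_\theta(\pm1)$ are smooth in
$\theta$, and $\sum_{j\in\I}\pi_j^\pm=1$. For $w\in\W_k$ let $w^\pm=w1_{\{\pm\xi>0\}}$, and define
$$
w^\pm_{j,l}=w^\pm(2^{-k}\ell_j)^l,\qquad f^\pm_{k,j,l}=\chi_k\,\pi_j^\pm(\theta_k)\,\delta_{k,j}^{\,l},
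\qquad
\mathcal R_{k,w}\mu=\sum_{j\in\I}\sum_\pm\sum_{l\geq1}\frac1{l!}Q_{w^\pm_{j,l}}(f^\pm_{k,j,l}\,\mu).
$$
We have $\|w^\pm_{j,l}\|_*\leq C^l\|w\|_*$. By \eqref{theta} and \eqref{active},
$\delta_{k,j}$ tends to zero uniformly on $\{d\leq4r_{k-1}\}$.

\begin{lemma}
\label{lem:freeze}
Let $m$ be a finite measure supported in $U$ with $[m]<\infty$. Let $w\in\W_k$ vanish for
$|\xi|<R$, where $R\geq1/r_k$, and let $\vartheta=\min_{\supp\chi_k}\theta_k$. Then
$$
\|\chi_kQ_wm+\mathcal R_{k,w}m\|_1\leq C\|w\|_*\left([m]R^{-\vartheta}+\|m\|r_k^\kappa\right),
$$
where $C$ depends only on the orders, $\gamma$ and $\kappa$.
\end{lemma}

\begin{proof}
Assume $\|w\|_*=1$. For a measurable $g$ with $|g|\leq1$, consider the Schwartz function
$$
h(y)=\int g(t)\chi_k(t)\,\big(w/\sigma_{\theta_k(t)}\big)^\vee(y-t)\,dt.
$$
The kernel is at most $C\sum_{\lambda\geq R/2}\lambda^{1-\vartheta}(1+\lambda|y-t|)^{-10}$,
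with $\lambda$ dyadic. Hence $\|h\|_\infty\leq CR^{-\vartheta}$ and, by approximation,
$|\int Ah\,dm|\leq C[m]R^{-\vartheta}$. In the same way, a term of $Ah$ with $j\notin\I$
is at most $CR^{-\kappa}$ on $U$, because its symbol has order $s_j(y)-\theta_k(t)\leq-\kappa$.
The terms with $j\in\I$ add up to
$$
\int g(t)\left[\chi_k(t)\check w(y-t)+H(t,y,y-t)\right]dt,
$$
where
$$
H(t,y,z)=\chi_k(t)\sum_{j\in\I}\sum_\pm\pi_j^\pm(\theta_k(t))
\left(w^\pm\big(e^{(s_j(y)-\theta_k(t))\ell_j}-1\big)\right)^\vee(z).
$$
As $g$ is arbitrary, the function $\chi_k(t)Q_wm(t)+\int H(t,y,y-t)\,dm(y)$ obeys the
required $L^1$ bound. Expanding the exponential shows that
$\int H(y,y,y-t)\,dm(y)=\mathcal R_{k,w}m(t)$. It remains to check that
\begin{equation}
\label{swap}
\sup_y\int|H(t,y,y-t)-H(y,y,y-t)|\,dt\leq Cr_k^\kappa.
\end{equation}
The exponentials are at most $1/r_{k+2}=r_k^{-4}$ in modulus, so
$|H(t,y,z)|\leq Cr_k^{-4}\Phi_k(z)$. By \eqref{kernel}, the region $|t-y|>r_{k-1}$
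contributes at most $Cr_k^{1/2}$. If $|t'-y|\leq r_{k-1}$ and $t'\in\supp\chi_k$, then
$|s_j(y)-\theta_k(t')|\leq C2^{-k}$ by \eqref{active} and (H2). Thus \eqref{theta} gives
$|\partial_{t'}H(t',y,z)|\leq C2^kr_{k-1}^{-1}\Phi_k(z)$ for almost every $t'\in I_{r_{k-1}}(y)$.
By \eqref{kernel}, the region $|t-y|\leq r_{k-1}$ contributes at most $C2^kr_k^{1/2}$.
This proves \eqref{swap}.
\end{proof}


\section{Solutions of the dual equation}
\label{sec:dual}

Call a compact set $E\subset(a,b)$ \emph{regular} if $\I(\cdot)$ is constant on $E$ and
$\sum_kq_k$ converges uniformly on $E$. By Egorov's theorem, if a finite positive measure
charges a Borel subset of $(a,b)\setminus\Sigma$, then it charges a regular subset of it.
We first show that momenta do not concentrate on regular sets.

\begin{lemma}
\label{lem:blow}
Let $E$ be regular, $t_0\in E$ and $I_r=I_r(t_0)$. Suppose that, along a sequence $r\to0$,
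$m_r$ are probability measures on $I_r$ with $[m_r]\leq C_0r^{-s(t_0)}$. Then, for every $M\geq1$,
$$
\limsup_{r\to0}\left|m_r(E)-\int_{E\cap I_r}F_{\log(1/r),M}*m_r\,dt\right|\leq\frac CM,
$$
with $C$ independent of $M$.
\end{lemma}

\begin{proof}
Fix $M$. We use the notation of Section~\ref{sec:aux} for the compact set $E\cap I_r$.
Let $R=e^M/r$, and define $n$ by $1/r_n\leq R<1/r_{n+1}$. Put $u_n=F_{\log(1/r),M}*m_r$
and $u_k=F_k*m_r$ for $k>n$. Then $u_{k+1}-u_k=Q_{w_k}m_r$ with $w_k\in\W_k$ and
$\|w_k\|_*\leq C$. Moreover, $w_n$ vanishes for $|\xi|<R$. For $N>n$, let
$$
Y_N=u_n+\sum_{k=n}^{N-1}\chi_k(u_{k+1}-u_k).
$$
Below, $o(1)$ refers to $r\to0$ and is uniform in $N$.

Since $\chi_k$ decreases with $k$, the function $Y_N$ is a pointwise convex combination of
$u_n,\dots,u_N$. Also, $\check w_k$ has integral zero and $|\chi_k'|\leq C/r_{k-1}$, so
$|\int\chi_k(u_{k+1}-u_k)\,dt|\leq Cr_{k-1}$ by \eqref{kernel}. With \eqref{moll}, we obtain
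\begin{equation}
\label{pos}
\|Y_N^-\|_1\leq C/M+o(1),\qquad\int(Y_N-u_n)\,dt=o(1).
\end{equation}

For small $r$ and all $k\geq n$ we have $\supp\chi_k\subset I_{3r_{n-1}}$, so
$\theta_k\geq\vartheta_0:=s(t_0)-2^{-n}$ there. As $\log R<2^{n+1}$,
$$
R^{-\vartheta_0}+\sum_{k>n}r_k^{\vartheta_0}\leq CR^{-\vartheta_0}\leq CR^{-s(t_0)}.
$$
Let $W_N=\sum_{k=n}^{N-1}\mathcal R_{k,w_k}m_r$. Lemma~\ref{lem:freeze} now gives
\begin{equation}
\label{YW}
\|Y_N-u_n+W_N\|_1\leq Ce^{-Ms(t_0)}+o(1).
\end{equation}
If $y^*$ is a point of $E\cap I_r$ nearest to $y$, then
$|\delta_{k,j}(y)|\leq4q_{k-2}(y^*)^{1/2}+2^{k+1}\omega(d(y))$. By \eqref{geom} and the
regularity of $E$, it follows that
$\sup_y\sum_{k\geq n,\,\chi_k(y)\neq0}\delta_{k,j}(y)^2=o(1)$. We apply
Lemma~\ref{lem:CZ}(b) for each $l$ and sum, and find
$\|W_N\|_{1,\infty}\leq\varepsilon_r=o(1)$.

By scaling, $|u_n(t)|\leq C_Mr^{-1}(1+|t-t_0|/r)^{-2}$. Integrating distribution functions,
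and enlarging $C_M$, we get
$$
\int\min\{|u_n|,|W_N|\}\,dt\leq\int_0^{C_M}\min\{C_M\lambda^{-1/2},\varepsilon_r/\lambda\}\,d\lambda=o(1).
$$
On the other hand,
$$
(u_n-Y_N)_+\leq\min\{|u_n|,|W_N|\}+|Y_N-u_n+W_N|+Y_N^-.
$$
With \eqref{pos} and \eqref{YW}, this yields $\|Y_N-u_n\|_1\leq C/M+o(1)$.

Finally, fix $r$ and let $N\to\infty$. We have $Y_N=u_N$ on $\supp\chi_N$, and
$|F_N*\chi_N-\chi_N|\leq Cr_{N-1}$ by \eqref{moll}. Hence $\int\chi_NY_N\,dt\to m_r(E)$,
while $\int\chi_Nu_n\,dt\to\int_{E\cap I_r}u_n\,dt$.
\end{proof}

\begin{theorem}
\label{thm:ac}
Assume {\rm(H1)} and {\rm(H2)}.

{\rm(a)} Every nonnegative momentum is absolutely continuous on $(a,b)\setminus\Sigma$.

{\rm(b)} If $X\subset(a,b)\setminus\Sigma$ is a Borel set with $|X|>0$, then $m(X)>0$
for some nonnegative momentum $m$.
\end{theorem}

\begin{proof}
Fix $\psi\in C_c^\infty(-1,1)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[-1/2,1/2]$.

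(a) Suppose that the claim fails for $m$. Then there is a regular set $E$ with $|E|=0$ and
$m(E)>0$. By differentiation of measures, we can choose $t_0\in E$ such that, as $r\to0$,
$$
m(I_r)/r\to\infty,\qquad m(I_r\setminus E)=o(m(I_r)),\qquad|\nu|(I_r)=O(m(I_r)).
$$
Let $r/2$ nearly maximize $m(I_\rho)/\rho$ over $\rho\geq\rho_0$, and let $\rho_0\to0$.
This gives a sequence $r\to0$ with
$$
m(I_\rho)\leq4(\rho/r)\,m(I_{r/2})\qquad\text{for all }\rho\geq r/2.
$$
Put $m_r=\psi_rm/\int\psi_r\,dm$. Then $m_r(E)\to1$. Summing the bound of
Lemma~\ref{lem:basic}(c) over dyadic annuli, we find
$\int B\psi_r\,dm\leq Cr^{-s(t_0)}m(I_{r/2})$. Hence $[m_r]\leq Cr^{-s(t_0)}$ by \eqref{loc}.
Since $|E|=0$, Lemma~\ref{lem:blow} gives $1\leq C/M$ for every $M$, a contradiction.

(b) Let $E\subset X$ be regular with $|E|>0$, and let $t_0\in E$ be a point of density of $E$.
If $h\in C_c^1(\R)$ and $\|h\|_\infty\leq1$, then $h-3\psi_{r/2}$ attains its global minimum
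at some $t\in I_{r/2}$. At that point, $Ah(t)\leq3A\psi_{r/2}(t)\leq Cr^{-s(t_0)}$.
The pairing $\int Ah\,dm$ is bilinear and separately continuous, and the probability measures
$m$ on $I_{r/2}$ form a weakly compact convex set. The minimax theorem \cite{Sion} gives
$$
\min_m\,[m]=\sup_{\|h\|_\infty\leq1}\,\min_{I_{r/2}}Ah\leq Cr^{-s(t_0)}.
$$
For small $r$, a minimizer $m_r$ is a momentum. The function $u=F_{\log(1/r),M}*m_r$
satisfies $\int_{I_r}u\,dt\geq1-Ce^{-M}$, by \eqref{moll}. Also,
$\int_{I_r\setminus E}|u|\,dt\leq C_M|I_r\setminus E|/r\to0$. By Lemma~\ref{lem:blow}
with $M$ large, $m_r(E)>0$ for small $r$.
\end{proof}

The converse holds for momenta of either sign.

\begin{theorem}
\label{thm:sing}
Assume {\rm(H1)} and {\rm(H2)}. If $m$ is a momentum and $p$ is the density of its
absolutely continuous part, then $p=0$ almost everywhere on $\Sigma$.
\end{theorem}

\begin{proof}
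Suppose not. Then, for some $\I$, the set $\{t\in\Sigma:p(t)\neq0,\ \I(t)=\I\}$ contains
one of its points of density $t_0$. Take $U$ as in Section~\ref{sec:aux}. After multiplying
$m$ by a cutoff equal to one near $t_0$, we may assume that $m$ is supported in $U$ and
$[m]<\infty$.

Let $\eta\in(0,1)$, to be fixed at the end. After multiplying $m$ by a constant, we have
$|p-1|<\eta/4$ on a part of the above set of positive measure. By the theorems of Lebesgue
and Egorov, this part contains a compact set $E$ with $|E|>0$ such that, for some $\rho_0>0$,
$$
|m-dy|(I_\rho(t))\leq\eta\rho\qquad(t\in E,\ \rho\leq\rho_0).
$$
We use the notation of Section~\ref{sec:aux} for this set, and take $k\geq k_0$ with $k_0$
large. Constants $C$ are independent of $\eta$ and $E$. Constants $C'$ may depend on them.

Split $\R\setminus E$ into disjoint Whitney intervals $J$, with
$|J|\leq\dist(J,E)\leq4|J|$. Averaging over those with $5|J|\leq\rho_0$, we can write,
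in a neighborhood of $E$,
$$
m=(1+g)\,dy+\sum_J\mu_J,\qquad|g|\leq C\eta,\qquad\mu_J(J)=0,\qquad\sum_J\|\mu_J\|<\infty,
$$
where $\mu_J$ is carried by $J$.

Call a sequence of functions $(a_k)$ \emph{negligible} if $\sum_k|a_k|^2<\infty$ almost
everywhere on $E$. Take $w_k=2^k\widehat{P_k}(\xi)/\log|\xi|$, so that $\|w_k\|_*\leq C$,
and write $\mathcal R_k=\mathcal R_{k,w_k}$. By Lemmas~\ref{lem:CZ}(a) and \ref{lem:freeze},
the sequence $(\mathcal R_km)$ is negligible. We show that its main term is
$$
\Delta_k=2^kP_k*s.
$$
The functions $\Delta_k$ are uniformly bounded, by \eqref{moll}, \eqref{kernel} and (H2).

\emph{Step 1: the sequence $\mathcal R_k(\sum_J\mu_J)$ is negligible.}
Fix $j$, $l$ and the sign, write $f_k=f^\pm_{k,j,l}$, and choose points $y_J\in J$.
By Lemma~\ref{lem:CZ}(c), the contributions of the measures $f_k(y_J)\mu_J$ are summable in
$L^1(E)$ over $k$ and $J$. Next, $f_k$ vanishes on $J$ unless $|J|\leq2r_{k-1}$. In that case,
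$$
|f_k-f_k(y_J)|\leq C^l\left(|J|/r_{k-1}+2^k\omega(|J|)\right)\quad\text{on }J.
$$
By \eqref{geom}, the sum of these bounds over the relevant $k$ is at most $C^l$.
Hence Lemma~\ref{lem:CZ}(b) controls the square function of the remaining contributions
in weak $L^1$. Both estimates have size $C^l\sum_J\|\mu_J\|$, so they can be summed against $1/l!$.

\emph{Step 2: the terms of $\mathcal R_k(dy)$ with $l=1$ add up to $\Delta_k$ plus a negligible sequence.}
Their symbols are $\widehat{P_k}^{\pm}\ell_j/\log|\xi|=\widehat{P_k}^{\pm}+O(2^{-k})$.
By \eqref{geom},
\begin{equation}
\label{cross}
\sum_k\|2^k\chi_k\,\omega(d)\|_2^2<\infty.
\end{equation}
By Plancherel's theorem and \eqref{active}, we may therefore replace the symbols by
$\widehat{P_k}^{\pm}$ and $\delta_{k,j}$ by $2^k(s-\theta_k)$, with a negligible error.
Since $\sum_j\pi_j^\pm=1$, the sum becomes $2^kP_k*(\chi_k(s-\theta_k))$. On $E$ this equals
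$\Delta_k+O(2^kr_{k-1})$, by \eqref{theta} and \eqref{kernel}.

\emph{Step 3: the other terms.}
Let $V_k$ be the sum of $\mathcal R_k(g\,dy)$ and of the terms of $\mathcal R_k(dy)$ with $l\geq2$.
By Steps 1 and 2, the sequence $a_k=\Delta_k+V_k$ is negligible. For $k_0$ large,
$|\delta_{k,j}|\leq\eta$ on $\supp\chi_k$, and so
$$
|f^\pm_{k,j,l}|\leq C\eta^{l-1}\chi_k\left(q_{k-2}^{1/2}+2^k\omega(d)\right).
$$
Let $X^k$ denote the $r_k$-neighborhood of a set $X$. Given a measurable $X\subset E$, split each
function to which a multiplier is applied into its parts inside and outside $X^{k-1}$.
Use Plancherel's theorem and \eqref{cross} for the first part, and \eqref{kernel} for the second.
The result is
\begin{equation}
\label{V}
\int_X|V_k|^2\,dt\leq C\eta^2\int_{X^{k-1}}q_{k-2}\,dt+c_k,\qquad\sum_kc_k<\infty,
\end{equation}
with $c_k$ independent of $X$.

\emph{Step 4: absorption.}
Choose a compact $E'\subset E$ with $|E'|>0$ and $\sum_k\int_{E'}|a_k|^2dt<\infty$. Then choose a
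compact $K\subset E'$ with $|K|>0$, and $\rho_1>0$, such that $|E'\cap I_\rho(t)|\geq\rho$
for $t\in K$ and $\rho\leq\rho_1$. Increasing $k_0$ if necessary, put
$$
\mathcal D_N=\sum_{k=k_0}^N\int_{K^k}\Delta_k^2\,dt,\qquad
\mathcal S_N=\sum_{k=k_0}^N\int_{K^k}q_k\,dt.
$$
The integrands are uniformly bounded, and $\sum_k|K^k\setminus K^{k+1}|<\infty$. Hence shifting
by $n$ the index of the neighborhood, or the range of summation, changes these sums by at most $C'|n|$.

The spectrum of $\Delta_k$ lies in $|\xi|\leq1/r_{k+2}$. By Bernstein's inequality, $\Delta_k$
oscillates by at most $Cr_{k+2}$ on intervals of radius $2r_{k+3}$. Center such intervals at a
maximal $r_{k+3}$-separated subset of $K$. They cover $K^{k+3}$, lie in $K^{k+2}$, and have bounded
overlap, and $E'$ fills at least half of each. Therefore
$$
\int_{K^{k+3}}\Delta_k^2\,dt\leq C\int_{K^{k+2}\cap E'}\Delta_k^2\,dt+Cr_{k+2}.
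$$
Apply \eqref{V} to $X=K^{k+2}\cap E'$, for which $X^{k-1}\subset K^{k-2}$, and sum over $k$. We obtain
\begin{equation}
\label{abs}
\mathcal D_N\leq C\eta^2\mathcal S_N+C'.
\end{equation}

In the other direction, $s=F_{k-2}*s+\sum_{n\geq-2}2^{-k-n}\Delta_{k+n}$, and the first term has
Lipschitz constant at most $C/r_{k-1}$. We insert this in the definition of $q_k$. The inequalities
of Minkowski and Cauchy--Schwarz give
$$
\int_{K^k}q_k\,dt\leq C4^kr_k+C\sum_{n\geq-2}2^{-n}\int_{K^{k-1}}\Delta_{k+n}^2\,dt.
$$
Summing over $k$, we find
$$
\mathcal S_N\leq C+C\sum_{n\geq-2}2^{-n}\left(\mathcal D_N+C'(1+|n|)\right)\leq C\mathcal D_N+C'.
$$
With \eqref{abs}, this gives $\mathcal S_N\leq C\eta^2\mathcal S_N+C'$. For small $\eta$ the sums
$\mathcal S_N$ are therefore bounded. So $\sum_kq_k<\infty$ almost everywhere on $K$, which
contradicts $K\subset\Sigma$.
\end{proof}


\section{Relaxation and necessary optimality conditions}
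\label{sec:main}

\begin{definition}
Let $x_n,x\in C^1([a,b])$. We say that $x_n\to x$ \emph{boundedly} if $x_n\to x$ uniformly
and $\sup_n\|Dx_n\|_\infty<\infty$.
\end{definition}

This is the fractional counterpart of weak-$*$ convergence in $W^{1,\infty}$.

\begin{theorem}
\label{thm:limit}
Assume {\rm(H1)} and {\rm(H2)}.

{\rm(a)} If $x_n\to x$ boundedly, then $Dx_n\to Dx$ weakly-$*$ in $L^\infty([a,b]\setminus\Sigma)$.

{\rm(b)} If $v\in L^\infty(a,b)$ vanishes outside $\Sigma$, then there are $h_n\in C_c^1(a,b)$
such that $h_n\to0$ uniformly, $\|Dh_n\|_\infty\leq\|v\|_\infty$, and $Dh_n\to v$ almost everywhere.
\end{theorem}

\begin{proof}
(a) Put $h_n=x_n-x$, and let $v$ be the weak-$*$ limit of a subsequence of $Dh_n$.
By Lemma~\ref{lem:basic}(a), $Ah_n$ has the same limit. Let $m=p\,dt+m_s$ be the Lebesgue
decomposition of a nonnegative momentum. By \eqref{loc}, $\int\chi Ah_n\,dm\to0$ for every
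$\chi\in C_c^\infty(a,b)$. Hence
$$
\left|\int\chi vp\,dt\right|\leq C\int|\chi|\,dm_s,
$$
with $C$ independent of $\chi$. As $m_s$ is singular, $vp=0$ almost everywhere.
Suppose that $v\neq0$ on a Borel set $X\subset(a,b)\setminus\Sigma$ of positive measure.
By Theorem~\ref{thm:ac}, we can choose $m$ with $\int_Xp\,dt=m(X)>0$, a contradiction.

(b) We may assume $R=\|v\|_\infty>0$. It suffices to show that $(0,v)$ lies in the closure,
in $C([a,b])\times L^1(a,b)$, of the symmetric convex set
$$
\{(h,Dh):h\in C_c^1(a,b),\ \|Dh\|_\infty\leq R\}.
$$
Otherwise, separation and homogeneity give a finite measure $\nu$, a function $p\in L^\infty$
and a number $c$, with $0\leq c<\int pv\,dt$, such that
$$
\left|\int h\,d\nu+\int p\,Dh\,dt\right|\leq\frac cR\,\|Dh\|_\infty\qquad(h\in C_c^1(a,b)).
$$
By the Hahn--Banach theorem, the expression inside the absolute value equals $\int Dh\,d\mu$
for a measure $\mu$ with $\|\mu\|\leq c/R$. Then $p\,dt-\mu$ is a momentum. By
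Theorem~\ref{thm:sing}, $p$ agrees almost everywhere on $\Sigma$ with the density of the absolutely
continuous part of $\mu$. Thus $\int pv\,dt\leq R\|\mu\|\leq c$, a contradiction.
\end{proof}

Let $L$ and $\phi$ be of class $C^1$. A pair $(x,T)\in C^1([a,b])\times[a,b]$ is \emph{admissible}
if $x(a)=x_a$. We write $L[x](t)=L(t,x(t),Dx(t))$, and similarly for the partial derivatives
$\partial_iL$. The \emph{relaxed functional} $\overline{\J}(x,T)$ is the infimum of
$\liminf_n\J(x_n,T_n)$ over admissible pairs with $x_n\to x$ boundedly and $T_n\to T$.

\begin{theorem}
\label{thm:relax}
Assume {\rm(H1)} and {\rm(H2)}, and let $L$ be convex in its third argument.
For every admissible pair,
\begin{equation}
\label{relax}
\overline{\J}(x,T)=\int_{[a,T]\setminus\Sigma}L[x](t)\,dt
+\int_{[a,T]\cap\Sigma}\,\inf_{v\in\R}L(t,x(t),v)\,dt+\phi(T,x(T)),
\end{equation}
where the value $-\infty$ is allowed. In particular, $\J$ is lower semicontinuous for bounded
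convergence, for all such Lagrangians, if and only if $|\Sigma|=0$.
\end{theorem}

\begin{proof}
Let $x_n\to x$ boundedly and $T_n\to T$. By uniform continuity on compact sets,
$$
\J(x_n,T_n)=\int_a^TL(t,x(t),Dx_n(t))\,dt+\phi(T,x(T))+o(1).
$$
On $\Sigma$ the integrand is at least $\inf_vL(t,x(t),v)$. Outside $\Sigma$ it is at least
$L[x]+\partial_3L[x]\,(Dx_n-Dx)$. Theorem~\ref{thm:limit}(a) gives the inequality $\geq$ in \eqref{relax}.

For the converse, let $u_R(t)$ be the smallest minimizer of $L(t,x(t),\cdot)$ on $[-R,R]$.
Apply Theorem~\ref{thm:limit}(b) to $v=1_\Sigma(u_R-Dx)$. By dominated convergence, $\J(x+h_n,T)$
tends to the right side of \eqref{relax} with the infimum restricted to $[-R,R]$. Now let
$R\to\infty$ and use monotone convergence. Finally, if $|\Sigma|>0$, then semicontinuity fails
for $L=(v-1)^2$ at the pair $x\equiv x_a$, $T=b$.
\end{proof}

The next result needs no convexity. As in \cite{TAT}, local minimizers are understood with respect
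to the norm $\|x\|_\infty+\|Dx\|_\infty+|T|$.

\begin{theorem}
\label{thm:opt}
Assume {\rm(H1)} and {\rm(H2)}, and let $(x,T)$ be a local minimizer of \eqref{funct} with $T>a$. Then
$$
\partial_3L[x](t)=0\quad\text{for almost every }t\in\Sigma\cap[a,T].
$$
If $\Sigma$ meets every subinterval of $[a,T]$ in positive measure, then
$$
\begin{cases}
\partial_2L[x](t)=\partial_3L[x](t)=0&\text{for all }t\in[a,T],\\
\partial_2\phi(T,x(T))=0,\\
L[x](T)+\partial_1\phi(T,x(T))=0&\text{if }T<b.
\end{cases}
$$
\end{theorem}

\begin{proof}
For $h\in C^1([a,b])$ with $h(a)=0$, the first variation gives
\begin{equation}
\label{var}
\int_a^T\left(\partial_2L[x]\,h+\partial_3L[x]\,Dh\right)dt+\partial_2\phi(T,x(T))\,h(T)=0.
\end{equation}
Thus $1_{[a,T]}\partial_3L[x]\,dt$ is a momentum, and Theorem~\ref{thm:sing} applies.
Under the additional assumption, $\partial_3L[x]$ vanishes on $[a,T]$ by continuity.
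Then \eqref{var} shows that $\partial_2L[x]$ and $\partial_2\phi(T,x(T))$ vanish.
Varying $T$ with $x$ fixed gives the last condition.
\end{proof}


\section{Particular cases}
\label{sec:part}

We keep the hypotheses (H1) and (H2).

\subsection{Singular set of measure zero}

The integral in \eqref{Sigma} is finite wherever $s$ satisfies a pointwise H\"older condition.
It is finite everywhere if $\int_0^{1/2}\omega(r)^2\log(1/r)\,dr/r<\infty$. Hence $|\Sigma|=0$
under this integral condition, and also whenever $s$ is differentiable almost everywhere, for example
of bounded variation. In these cases $\overline{\J}=\J$ for Lagrangians convex in the derivative.
Nothing further is required of the smaller order, or of the set where the two orders meet.

\subsection{Singular set of full measure}

Here the derivative disappears from \eqref{relax}. Taking $v=-1_\Sigma Dx$ in
Theorem~\ref{thm:limit}(b), we see that every $C^1$ curve is a uniform limit of curves with the same
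endpoint values whose fractional derivatives tend to zero, boundedly and almost everywhere.
In particular, the Poincar\'e inequality $\|x\|_p\leq C\|Dx\|_p$ fails on $C_c^1(a,b)$ for every
$1\leq p<\infty$.

\subsection{Stable-like processes}

Let $(X_u)_{u\geq0}$ be any solution of the martingale problem for $-A$ on $C_c^\infty(\R)$.
This process jumps to the left with index $s_1$ and to the right with index $s_2$. Its occupation
measure $m=\mathbb E\int_0^\infty e^{-u}\delta_{X_u}\,du$ satisfies
$\int(h+Ah)\,dm=\mathbb E\,h(X_0)$. By Lemma~\ref{lem:basic}, $\chi m$ is a momentum for every
$\chi\in C_c^\infty(a,b)$. Theorems~\ref{thm:ac} and \ref{thm:sing} show that, on $(a,b)$,
the singular part of $m$ is exactly its restriction to $\Sigma$.


\section{Examples}
\label{sec:ex}

Our first example shows that $\Sigma$ can be any relatively closed subset of $(a,b)$.
Let $K\subset[a,b]$ be compact and nonempty, and let $\lambda>0$. Take
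$\alpha(t,\tau)=\beta(\tau,t)=s(t)$, where
\begin{equation}
\label{exorder}
s(t)=\frac12+\sum_{k\geq4}\frac{\zeta_k(t)}{2^kk^\lambda}\cos\frac{t}{r_k},
\qquad\zeta_k(t)=\zeta\left(\frac{\dist(t,K)}{r_{k-2}}\right).
\end{equation}
Estimate the terms of index less than $k$ by their Lipschitz constants, and the others by their size.
This gives $\omega(r_k)\leq C2^{-k}k^{-\lambda}$. Hence (H1) and (H2) hold, and
$q_k\leq Ck^{-2\lambda}$. In particular, $\Sigma$ is empty if $\lambda>1/2$.

Outside $K$ the series is locally finite, so $\Sigma\subset K$. For $t\in K\cap(a,b)$ and large $k$,
$$
\int(s(t+z)-s(t))\cos\frac{t+z}{r_k}\,\Lambda_{k-2}(z)\,dz=2^{-k-1}k^{-\lambda}+O(r_{k-1}).
$$
Indeed, $\zeta_k(t+z)=1$ on the support of $\Lambda_{k-2}$, and the mean value of the squared cosine
gives the main term. Every other contribution, from the index $l$ say, oscillates with frequency at
least $1/(2r_n)$, where $n=\max\{k,l\}$. Its amplitude has total variation at most $C2^{-l}/r_{n-1}$,
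and we integrate by parts. The constant $\frac12-s(t)$ is treated in the same way. By the
Cauchy--Schwarz inequality, $q_{k-2}(t)\geq ck^{-2\lambda}$. Therefore
$$
\Sigma=K\cap(a,b)\qquad\text{for }0<\lambda\leq1/2.
$$
The same bound shows that $\omega(r_k)$ is comparable to $2^{-k}k^{-\lambda}$ whenever $K$ meets $(a,b)$.
So, for $\lambda\leq1/2$, a single interior point and the whole interval give orders with comparable
moduli of continuity. Convex functionals are lower semicontinuous for the first order, while for the
second their relaxation does not involve the derivative at all.

For the second example, let $[a,b]=K=[0,1]$ and $\gamma=(1,0)$, and take the order \eqref{exorder}
with $\lambda=1/2$. Consider
$$
\J(x,T)=\int_0^T\left[(Dx(t))^2+(x(t)-t)^2-1\right]dt,\qquad x(0)=0.
$$
Clearly $\J\geq-1$. For $\overline x(t)=t$, formula \eqref{relax} gives
$\overline{\J}(\overline x,1)=-1$, so the infimum of $\J$ is $-1$. However, there is not even a local
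minimizer. A pair with $T=0$ is improved by increasing $T$. If $T>0$, then Theorem~\ref{thm:opt}
requires $x(t)=t$ and $Dx(t)=0$ on $[0,T]$. These conditions are incompatible, because the first gives
$Dx(t)=t^{1-s(t)}/\Gamma(2-s(t))$.


\begin{thebibliography}{99}

\bibitem{book}
R. Almeida, D. Tavares and D. F. M. Torres,
\emph{The Variable-Order Fractional Calculus of Variations}, Springer, Cham, 2019.

\bibitem{Bass}
R. F. Bass, Uniqueness in law for pure jump Markov processes,
Probab. Theory Related Fields 79 (1988), 271--287.

\bibitem{BBS}
G. Bouchitt\'e, G. Buttazzo and P. Seppecher,
Energies with respect to a measure and applications to low dimensional structures,
Calc. Var. Partial Differential Equations 5 (1997), 37--54.

\bibitem{BOT}
L. Bourdin, T. Odzijewicz and D. F. M. Torres,
Existence of minimizers for fractional variational problems containing Caputo derivatives,
Adv. Dyn. Syst. Appl. 8 (2013), 3--12.

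\bibitem{Carleson}
L. Carleson, On mappings, conformal at the boundary, J. Analyse Math. 19 (1967), 1--13.

\bibitem{CCW}
X. Chen, Z.-Q. Chen and J. Wang, Heat kernel for non-local operators with variable order,
Stochastic Process. Appl. 130 (2020), 3574--3647.

\bibitem{CM}
R. R. Coifman and Y. Meyer, \emph{Au del\`a des op\'erateurs pseudo-diff\'erentiels},
Ast\'erisque 57, 1978.

\bibitem{DPR}
G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications,
Ann. of Math. 184 (2016), 1017--1039.

\bibitem{DHR}
L. Diening, P. H\"ast\"o and S. Roudenko, Function spaces of variable smoothness and integrability,
J. Funct. Anal. 256 (2009), 1731--1768.

\bibitem{DJK}
H. Dong, P. Jung and D. Kim, Boundedness and $L_p$-estimates for non-local operators with
square-Dini continuous coefficients, preprint, arXiv:2611.31039.

\bibitem{FJK}
E. B. Fabes, D. S. Jerison and C. E. Kenig, Necessary and sufficient conditions for absolute
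continuity of elliptic-harmonic measure, Ann. of Math. 119 (1984), 121--141.

\bibitem{FK}
E. B. Fabes and C. E. Kenig, Examples of singular parabolic measures and singular transition
probability densities, Duke Math. J. 48 (1981), 845--856.

\bibitem{KKS}
V. Knopova, A. Kulik and R. L. Schilling, Construction and heat kernel estimates of general
stable-like Markov processes, Dissertationes Math. 569 (2021); arXiv:2005.08491.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres, Fractional calculus of variations for a combined Caputo
derivative, Fract. Calc. Appl. Anal. 14 (2011), 523--537.

\bibitem{Samko}
S. G. Samko, Fractional integration and differentiation of variable order,
Anal. Math. 21 (1995), 213--236.

\bibitem{Sion}
M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.

\bibitem{Stein}
E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions},
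Princeton University Press, 1970.

\bibitem{SZ}
E. M. Stein and A. Zygmund, On the differentiability of functions,
Studia Math. 23 (1964), 247--283.

\bibitem{TAT}
D. Tavares, R. Almeida and D. F. M. Torres, Optimality conditions for fractional variational
problems with dependence on a combined Caputo derivative of variable order,
Optimization 64 (2015), 1381--1391.

\bibitem{ABP}
\emph{On the Aleksandrov--Bakelman--Pucci estimate for non-local operators},
preprint, arXiv:2612.49074.

\end{thebibliography}

\end{document}
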